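# Boosted Lasso Traces the Lasso Path at the Optimal Rate

Claude

*Autonomous unpublished manuscript*

**Summary.**
The Boosted Lasso (BLasso) algorithm of Zhao and Yu is known to converge to the Lasso path when there are finitely many base learners and the loss is strictly or strongly convex. We prove that it converges in Lasso loss, uniformly in the regularization parameter, for every bounded family of base learners and every differentiable convex loss that is bounded below. We then determine its cost. For a smooth loss, BLasso approximates the whole path to accuracy $\eta$ in $O(\eta^{-3/2})$ steps, with constants that involve neither the number of base learners nor their correlations. This is optimal among all methods that add one base learner at a time: there are least squares problems on which every path of accuracy $\eta$ uses order $\eta^{-3/2}$ distinct base learners. For Lipschitz losses the optimal order is $\eta^{-5/2}$, and BLasso attains it after smoothing. For a fixed finite design of any rank, the coefficients converge at a rate linear in the step size.

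*Keywords:* Backward Step; Boosting; Lasso; Lower Bound; Regularization Path.

## 1. Introduction

The Lasso (Tibshirani, 1996) fits a model under an $L_1$ penalty, and its solution is usually wanted for all values of the regularization parameter $\lambda$. Boosting fits a model one base learner at a time, which allows very large or infinite families of base learners. Zhao and Yu (2004) joined the two ideas in BLasso, which takes forward and backward steps of a fixed size $\epsilon$. A backward step is accepted when it improves the Lasso loss by more than a tolerance $\xi$.

Their main theorem says that the BLasso path converges to the Lasso path as $\epsilon\to0$. It assumes finitely many base learners, $\xi=0$, and a strictly convex, continuously differentiable loss. The journal version (Zhao and Yu, 2007) obtains uniform convergence of the coefficients for $\xi=o(\epsilon)$, assuming strong convexity and bounded second derivatives. In regression these assumptions exclude having more predictors than observations (see Tibshirani, 2015). Neither theorem covers the nonparametric problems that motivate the algorithm. The running time was also left unsettled: Zhao and Yu (2004) state without proof that $O(1/\epsilon)$ steps suffice.

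More is known about other ways of approximating the path. Giesen et al. (2012) and Mairal and Yu (2012) show that $O(\eta^{-1/2})$ values of $\lambda$ suffice for accuracy $\eta$, and the former give a matching lower bound for concavely parameterized problems. A single smooth problem can be solved in $O(\eta^{-1})$ Frank–Wolfe steps, and that many base learners may be needed (Clarkson, 2010; Jaggi, 2013). Running Frank–Wolfe on such a grid therefore costs order $\eta^{-3/2}$. These results do not decide whether a method can do better by reusing base learners along the path, as BLasso does. Freund et al. (2017) analyze another modification of stagewise least squares and bound its average error over a prescribed grid.

In this paper we remove the finiteness and strict convexity assumptions from the convergence theorem, and we show that BLasso itself has the optimal worst-case cost. Let $M$ bound the curvature of the loss, let $R$ bound the $L_1$ norm of an unpenalized solution, and let $\Delta$ bound the total possible decrease of the loss. For small $\eta$, the number of boosting steps needed for the whole path is

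$$\frac{MR^2}{\eta}\sqrt{\frac{\Delta}{\eta}}$$

up to absolute constants. To our knowledge, both the upper bound for BLasso and the lower bound for arbitrary methods are new.

Section 2 reviews the Lasso and BLasso. Section 3 gives the convergence theorem and Section 4 counts the steps. Section 5 treats nondifferentiable losses. Section 6 gives the lower bounds, and Section 7 gives faster rates for a fixed finite design. Section 8 concludes. All proofs are in the Appendix.

## 2. The Lasso and Boosted Lasso

### 2.1. Lasso

The base learners are indexed by an arbitrary set $J$. Let $X^j\in\mathbb R^n$ hold the values of the $j$th learner on the sample. Coefficient vectors $\beta$ have finite support, $1_j$ is the $j$th unit vector, and $X\beta=\sum_j\beta_jX^j$. The empirical loss and the Lasso loss are

$$L(\beta)=\Phi(X\beta),\qquad \Gamma(\beta;\lambda)=L(\beta)+\lambda\|\beta\|_1 .$$

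Throughout, $\|\cdot\|$ is the Euclidean norm, and we assume that

$$\sup_j\|X^j\|<\infty,\qquad \Phi:\mathbb R^n\to\mathbb R\text{ is convex},\qquad \inf L>-\infty .$$

Taking $X$ to be the identity matrix covers every nonnegative convex loss in finitely many coefficients.

The optimal value $V(\lambda)=\inf_\beta\Gamma(\beta;\lambda)$ is concave, nondecreasing and continuous on $[0,\infty)$. The infimum need not be attained. We call $\Gamma(\beta;\lambda)-V(\lambda)$ the **error** of $\beta$ at $\lambda$. It is the quantity controlled by the theorem of Zhao and Yu (2004). An **$\eta$-path** assigns to each $\lambda>0$ a coefficient vector with error at most $\eta$.

Let $\Delta$ be any number with $L(0)-V(0)\le\Delta$, and for $\mu>0$ put

$$R_\mu=\frac{V(\mu)-V(0)}{\mu}.$$

We always have $R_\mu\le\Delta/\mu$. If $L$ has a minimizer of $L_1$ norm at most $R$, then $R_\mu\le R$ for all $\mu$.

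### 2.2. Boosted Lasso

Fix $\epsilon>0$ and $\xi\ge0$. When $J$ is infinite we require $\xi>0$, as do Zhao and Yu.

**Boosted Lasso (Zhao and Yu, 2004)**

*Step 1 (initialization).* Set $\beta^0=0$, $\lambda^0=\infty$ and $t=0$.

*Step 2 (backward or forward).* Among the steps that move a nonzero coefficient by $\epsilon$ toward zero, find one with the smallest empirical loss. If it lowers $\Gamma(\cdot;\lambda^t)$ by more than $\xi$, take it and set $\lambda^{t+1}=\lambda^t$.

Otherwise choose $j\in J$ and $s=\pm\epsilon$ whose gain $d_t=L(\beta^t)-L(\beta^t+s1_j)$ is within $\xi$ of the supremum of all such gains, and set

$$\beta^{t+1}=\beta^t+s1_j,\qquad \lambda^{t+1}=\min(\lambda^t,\,d_t/\epsilon).$$

*Step 3 (iteration).* Stop if $\lambda^{t+1}\le0$. Otherwise increase $t$ by one and return to Step 2.

Our index starts one step earlier than the original, and we permit a slightly inexact forward search. The proofs also allow $d_t$ to be replaced by $d_t-\xi$ in any update of $\lambda$, and a backward step to be accepted when its improvement equals $\xi>0$. Thus they cover the conventions of the 2007 version as well.

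For $\lambda>0$ define

$$N(\lambda)=\min\{t:\lambda^{t+1}\le\lambda\},\qquad \hat\beta(\lambda)=\beta^{N(\lambda)}.$$

Then $\hat\beta(\cdot)$ is the **BLasso path**, and $N(\lambda)$ is the number of steps taken to reach $\hat\beta(\lambda)$. The path **stopped at $\mu$** is $\lambda\mapsto\hat\beta(\max(\lambda,\mu))$. We abbreviate

$$a(\lambda)=\|\hat\beta(\lambda)\|_1,\qquad U(\lambda)=\Gamma(\hat\beta(\lambda);\lambda).$$

## 3. Convergence for General Base Learners

Two lemmas underlie the upper bounds. The first accounts for the decrease of the Lasso loss along the run, and it needs no differentiability.

**Lemma 1.** *Let $\mu>0$.*

*(a) $N(\mu)$ is finite, $a(\mu)\le\Delta/\mu$, and $L(\hat\beta(\mu))\le L(0)$. If $\xi>0$, then*
$$\epsilon N(\mu)\le \frac{\Delta}{\mu}+\frac{2\Delta}{\min(\xi/\epsilon,\,2\mu)}.$$

*(b) For $\lambda\ge\mu$, we have $U(\lambda)-U(\mu)\ge\int_\mu^\lambda a(x)\,dx$.*

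*(c) If $0<\xi\le2\mu\epsilon$, then*
$$N(\mu)\le\frac{a(\mu)}{\epsilon}+\frac2\xi\Big(L(0)-V(\mu)-\int_\mu^\infty a(x)\,dx\Big).\tag{1}$$

The second lemma turns the absence of a good step into a global comparison.

**Lemma 2.** *Let $\Phi$ be differentiable and $\beta=\hat\beta(\lambda)$. Suppose that*
$$L(\beta+s1_j)\le L(\beta)+s\,\partial_jL(\beta)+\omega\epsilon\qquad\text{for all }j\text{ and }s=\pm\epsilon,$$
*and put $\delta=\omega+2\xi/\epsilon$. Then*
$$|\partial_jL(\beta)|\le\lambda+\delta\ \text{ for all }j,\qquad -\operatorname{sign}(\beta_j)\,\partial_jL(\beta)\ge\lambda-\delta\ \text{ if }\beta_j\ne0,\tag{2}$$
*and*
$$\Gamma(\beta;\lambda-\delta)\le V(\lambda+\delta).\tag{3}$$
*If $\lambda\ge2\delta$, then also*
$$U(\lambda)-V(\lambda)\le4\delta R_\lambda,\qquad a(\lambda)\le3R_\lambda.\tag{4}$$

Approximate optimality conditions like (2) are the starting point of Zhao and Yu (2007). Mairal and Yu (2012) convert such conditions into a relative duality gap for least squares, and the first bound in (4) is of the same kind.

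**Theorem 1.** *Let $\Phi$ be differentiable and let $J$ be arbitrary. If $\epsilon\to0$ and $\xi/\epsilon\to0$, then*
$$\sup_{\lambda>0}\Big\{\Gamma(\hat\beta(\lambda);\lambda)-\inf_\beta\Gamma(\beta;\lambda)\Big\}\longrightarrow0 .$$

The theorem applies to infinite families of base learners, to linearly dependent predictors, and to the logistic and exponential losses on separable data. Letting $\lambda\uparrow\lambda^t$ recovers the original convergence statement. Theorem 5 will show that the condition $\xi/\epsilon\to0$ cannot be weakened.

If $J$ is finite and $\{\beta:L(\beta)\le L(0)\}$ is bounded, then $\lambda^t$ takes finitely many values, so BLasso halts by Lemma 1(a). In general it need not halt: for $L(\beta)=e^{-\beta}$ and $\xi=0$, every $\lambda^t$ is positive. We therefore count steps on the stopped path.

## 4. Counting the Backward Steps

We call $L$ **$M$-smooth** if $\Phi$ is differentiable and

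$$L(\beta+s1_j)\le L(\beta)+s\,\partial_jL(\beta)+\tfrac12M\epsilon^2\tag{5}$$

for all $j$, both $s=\pm\epsilon$, and all $\beta$ with $L(\beta)\le L(0)$. For $L=\frac12\|Y-X\beta\|^2$ we can take $M=\sup_j\|X^j\|^2$. For the logistic loss a quarter of this suffices. For the exponential loss with base learners bounded by one and $\epsilon\le1$, we can take $M=2n$.

**Theorem 2.** *Let $L$ be $M$-smooth, let $\xi>0$, and put $\delta=M\epsilon/2+2\xi/\epsilon$. Let $\mu\ge2\delta$, and let $R>0$ satisfy $R\ge R_\mu$.*

*(a) The path stopped at $\mu$ has error at most $4\delta R$ for $\lambda\ge\mu$, and at most $(\mu+4\delta)R$ for $\lambda<\mu$.*

*(b) The number of steps satisfies*
$$N(\mu)\le\frac{3R}{\epsilon}+\frac{4\sqrt{\delta R\Delta}}{\xi}.$$

*(c) In particular, take $\epsilon=\eta/(6MR)$, $\xi=M\epsilon^2/4$ and $\mu=2M\epsilon$. Then the stopped path is an $\eta$-path, and*
$$N(\mu)\le\frac{MR^2}{\eta}\Big(18+236\sqrt{\Delta/\eta}\Big).$$

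The obvious count charges each backward step an improvement of $\xi$ out of a total of $\Delta$. Under the tuning in (c), this gives only $O(\eta^{-2})$ steps. However, most of the decrease in the Lasso loss comes from lowering $\lambda$, and that part is not available to backward steps. Lemma 1(c) subtracts it. On an exact Lasso path the $L_1$ norm equals $V'(\lambda)$ almost everywhere, so the bracket in (1) would vanish. For BLasso, (3) bounds $a(\lambda)$ from below by a difference quotient of $V$. These quotients telescope on integration and leave a remainder of order $\sqrt\delta$.

## 5. Nondifferentiable Losses

Without differentiability BLasso can fail at every step size. For $L(\beta)=|1-\beta_1-\beta_2|+2|\beta_1-\beta_2|$, each step from the origin raises the loss. Hence $\hat\beta(\lambda)=0$ for all $\lambda$, and the error is at least $1-\lambda$.

The standard remedy is smoothing (Moreau, 1965; Nesterov, 2005). If $\Phi$ is convex and $G$-Lipschitz, its Moreau envelope

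$$\tilde\Phi(z)=\min_w\big\{\Phi(w)+\tfrac M2\|z-w\|^2\big\}$$

is convex, has an $M$-Lipschitz gradient, and satisfies

$$\Phi-G^2/(2M)\le\tilde\Phi\le\Phi.\tag{6}$$

For the hinge and quantile losses, this rounds off the corner with a quadratic piece.

**Theorem 3.** *Let $\Phi$ be $G$-Lipschitz, let $\|X^j\|\le1$ for all $j$, and suppose $R_\mu\le R$ for all $\mu$. Run BLasso on $\tilde\Phi(X\beta)$ with*
$$M=\frac{4G^2}{\eta},\qquad\epsilon=\frac{\eta}{16MR},\qquad\xi=\frac{M\epsilon^2}{4},$$
*and stop at $\mu=2M\epsilon$. The result is an $\eta$-path for the original loss, and*
$$N(\mu)\le\frac{64\,G^2R^2}{\eta^2}\Big(38+91\sqrt{\Delta/\eta}\Big).$$

## 6. Lower Bounds

A path **uses** a base learner if its coefficient is nonzero for some $\lambda$. A method that introduces one learner per iteration needs at least as many iterations as its path uses learners. This holds whatever its step sizes are, and even if it refits every coefficient at every iteration.

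**Theorem 4.** *Let $R>0$ and $0<\eta\le\Delta/625$. In each case below there is a problem with finitely many base learners, with $L(0)-\inf L\le\Delta$, and with a minimizer of $L$ of $L_1$ norm at most $R$, that has the stated properties.*

*(a) If $\Delta\le MR^2/2$: the loss is $\frac12\|Y-X\beta\|^2$, all $\|X^j\|^2\le M$, and the number of base learners used by any $\eta$-path is at least*
$$10^{-8}\,\frac{MR^2}{\eta}\sqrt{\Delta/\eta}.$$

*(b) If $\Delta\le GR/2$: the function $\Phi$ is $G$-Lipschitz, all $\|X^j\|\le1$, and the number of base learners used by any $\eta$-path is at least*
$$10^{-8}\,\frac{G^2R^2}{\eta^2}\sqrt{\Delta/\eta}.$$

So Theorems 2(c) and 3 are optimal in all four parameters, up to absolute constants. The conditions on $\Delta$ are natural, since $L(0)-\inf L$ never exceeds $MR^2/2$ in case (a) or $GR$ in case (b).

The construction has two parts. Two coordinates of each learner lie on a parabola, and the exact solution slides along this parabola as $\lambda$ decreases. An $\eta$-path must follow it within distance of order $\sqrt\eta$, and so must renew its learners order $\eta^{-1/2}$ times. The remaining coordinates form a simplex, as in the sparsity bounds of Clarkson (2010) and Jaggi (2013). They force each renewal to involve many learners.

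The parabola alone gives one fixed problem on which the behavior of BLasso is determined up to constants.

**Theorem 5.** *Let $L=\frac12\|Y-X\beta\|^2$ with $n=2$, $Y=(1/2,\,3/4)$, and $X^\theta=(\theta,\,1-\theta^2)$ for $\theta\in[0,1]$. Let $E$ be the supremum of the error of BLasso over $\lambda\ge1/5$.*

*(a) As $\epsilon\to0$, we have $E\to0$ if and only if $\xi/\epsilon\to0$. In that case $\epsilon N(1/5)\to\infty$.*

*(b) If $\epsilon^2/4\le\xi\le10^{-4}\epsilon$, then, up to absolute constant factors,*
$$E\asymp\xi/\epsilon,\qquad N(1/5)\asymp(\epsilon\xi)^{-1/2}.$$

Zhao and Yu (2004) suggest $\xi=c\epsilon$ for infinite families. Part (a) shows that a fixed $c$ can leave an error that does not vanish. It also shows that the $O(1/\epsilon)$ step count fails on this problem under every tuning that converges. With $\xi=\epsilon^2$, the error has exact order $\epsilon$ and the number of steps has exact order $\epsilon^{-3/2}$.

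## 7. A Fixed Finite Design

For a fixed finite design the $O(1/\epsilon)$ count does hold under a suitable tuning, with a constant that depends on the design. Let $S(\lambda)$ be the set of Lasso solutions.

**Theorem 6.** *Let $J$ be finite and let $L$ attain its minimum. Suppose that on every bounded convex set $\Phi$ is strongly convex and has a Lipschitz gradient. Then there are positive constants $M$ and $C$, depending only on $X$ and $\Phi$, with the following property. For $0<\epsilon\le1$ and $\xi\ge0$, put $\delta=M\epsilon/2+2\xi/\epsilon$ and stop BLasso at $\mu=2\delta$. At every $\lambda>0$, the stopped path is within distance $C\delta$ of $S(\lambda)$ and has error at most $C\delta^2$. If $\xi>0$, then*
$$N(\mu)\le C\,(1/\epsilon+\delta/\xi).$$

Curvature is assumed only in the fitted values, so the theorem covers least squares with any design matrix. The Lasso solution need not be unique. With $\xi=\epsilon^2$, BLasso attains coefficient accuracy $O(\epsilon)$ and error $O(\epsilon^2)$ along the whole path in $O(1/\epsilon)$ steps. Taking $X$ to be the identity gives the strongly convex setting of Zhao and Yu (2007).

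## 8. Discussion and Concluding Remarks

The analysis recommends a tolerance of order $M\epsilon^2$. This single choice gives the optimal worst-case rate in Theorem 2 and the faster rate in Theorem 6. The algorithm does not need to know which case applies.

Our cost measure is the number of boosting steps, and the work of finding each base learner is not counted. We do not claim that Theorem 2(b) is sharp when $\xi$ is much smaller than $\epsilon^2$. Theorem 4(b) concerns the class of Lipschitz losses and does not settle the rate for the hinge loss in particular. Penalties other than $L_1$ are not treated.

Our main results are as follows.

(a) BLasso converges uniformly in Lasso loss for arbitrary bounded families of base learners and differentiable convex losses that are bounded below. The condition $\xi=o(\epsilon)$ is sufficient and, in general, necessary.

(b) BLasso produces an $\eta$-path in $O(\eta^{-3/2})$ steps for smooth losses, and in $O(\eta^{-5/2})$ steps for Lipschitz losses after smoothing.

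(c) No method that adds one base learner at a time improves either worst-case bound by more than a constant factor.

(d) Under the conditions of Theorem 6, the coefficients converge at rate $O(\epsilon)$ in $O(1/\epsilon)$ steps, whatever the rank of the design.

## A. Appendix: Proofs

**Proof. (Lemma 1)**

For each step with $\lambda^{t+1}>0$, put
$$D_t=\Gamma(\beta^t;\lambda^{t+1})-\Gamma(\beta^{t+1};\lambda^{t+1}).$$
All coefficients are multiples of $\epsilon$, so each step changes the $L_1$ norm by exactly $\pm\epsilon$. A backward step has $D_t\ge\xi$. A forward step lowers $L$ by at least $\lambda^{t+1}\epsilon$. Hence $D_t\ge0$ always, and
$$D_t\ge\min(\xi,\,2\lambda^{t+1}\epsilon)\quad\text{if step }t\text{ lowers the }L_1\text{ norm}.\tag{7}$$
If $K_T$ of the first $T$ steps lower the norm, then
$$T=\|\beta^T\|_1/\epsilon+2K_T.\tag{8}$$

(a) With the convention $\Gamma(0;\infty)=L(0)$, we have $\Gamma(\beta^{t+1};\lambda^{t+1})\le\Gamma(\beta^t;\lambda^t)-D_t$. Therefore, whenever $\lambda^T>\mu$,
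$$L(\beta^T)+\mu\|\beta^T\|_1+\sum_{t<T}D_t\le L(0).$$
This gives $L(\beta^T)\le L(0)$, $\|\beta^T\|_1\le\Delta/\mu$ and $\sum_{t<T}D_t\le\Delta$. If $\xi>0$, then (7) and (8) bound $\epsilon T$ as claimed. In particular $N(\mu)$ is finite, and we may take $T=N(\mu)$.

Now let $\xi=0$ and $J$ be finite, and suppose $\lambda^t>\mu$ for all $t$. The iterates lie in a finite set, so $\lambda^t$ takes finitely many values and eventually equals some $\bar\lambda$. From then on $\Gamma(\beta^t;\bar\lambda)$ is nonincreasing and takes finitely many values, so it is eventually constant. Backward steps lower it strictly, so they cease. Every later step lowers $L$ by more than $\mu\epsilon$, which contradicts $\inf L>-\infty$.

(b) On $[\lambda^{t+1},\lambda^t)$ we have $a=\|\beta^t\|_1$, which is the slope of $\Gamma(\beta^t;\cdot)$. Pass from $(\hat\beta(\lambda),\lambda)$ to $(\hat\beta(\mu),\mu)$ by alternately lowering the parameter and taking a step. Summing the changes gives
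$$U(\lambda)-U(\mu)=\int_\mu^\lambda a(x)\,dx+\sum_{N(\lambda)\le t<N(\mu)}D_t.\tag{9}$$
The last sum is nonnegative.

(c) For $\lambda\ge\max(\lambda^1,\mu)$ we have $N(\lambda)=0$, $a(\lambda)=0$ and $U(\lambda)=L(0)$. Since $U(\mu)\ge V(\mu)$, (7) and (9) give
$$\xi K_{N(\mu)}\le L(0)-V(\mu)-\int_\mu^\infty a(x)\,dx.$$
Now apply (8). ∎

**Proof. (Lemma 2)**

Let $t=N(\lambda)$, so that $\lambda^{t+1}\le\lambda<\lambda^t$. Iteration $t$ is a forward step that lowers the parameter. Allow $\xi$ for the inexact search and another $\xi$ for the variant update. Then every gain at $\beta$ is at most $\lambda\epsilon+2\xi$. The gain of $(j,s)$ is at least $-s\,\partial_jL(\beta)-\omega\epsilon$. Using both signs of $s$ gives the first part of (2).

No backward step was accepted at iteration $t$. So for $\beta_j\ne0$ and $s=-\epsilon\operatorname{sign}(\beta_j)$,
$$\lambda\epsilon-\xi\le L(\beta+s1_j)-L(\beta)\le s\,\partial_jL(\beta)+\omega\epsilon .$$
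This gives the second part of (2).

By convexity and (2), every $b$ satisfies
$$L(b)\ge L(\beta)+\sum_j\partial_jL(\beta)(b_j-\beta_j)\ge L(\beta)-(\lambda+\delta)\|b\|_1+(\lambda-\delta)\|\beta\|_1 .$$
Rearranging and taking the infimum over $b$ proves (3).

For (4), subtract a constant from $L$ so that $V(0)=0$. Then $L\ge0$ and $V(\lambda)=\lambda R_\lambda$. Concavity gives $V(\lambda+\delta)\le(\lambda+\delta)R_\lambda$. Hence
$$\lambda a(\lambda)\le U(\lambda)\le\frac{\lambda}{\lambda-\delta}\,\Gamma(\beta;\lambda-\delta)\le\frac{\lambda+\delta}{\lambda-\delta}\,\lambda R_\lambda .$$
For $\lambda\ge2\delta$, the right side is at most $(\lambda+4\delta)R_\lambda\le3\lambda R_\lambda$. Both bounds follow. ∎

**Proof. (Theorem 1)**

Fix $\mu>0$. By Lemma 1(a), the vectors $X\hat\beta(\lambda)$ with $\lambda\ge\mu$ lie in a bounded set that does not depend on $\epsilon$ or $\xi$. A differentiable convex function on $\mathbb R^n$ has a continuous gradient, so $\nabla\Phi$ is uniformly continuous on bounded sets. Since the $X^j$ are bounded, Lemma 2 applies to all $\lambda\ge\mu$ with a common $\omega$ that tends to zero with $\epsilon$. Thus $\delta\to0$.

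Take $\epsilon$ so small that $2\delta\le\mu$. By concavity $R_\lambda$ is nonincreasing, so (4) bounds the error by $4\delta R_\mu$ for all $\lambda\ge\mu$. For $\lambda<\mu$, Lemma 1(b) gives $U(\lambda)\le U(\mu)$, and so
$$U(\lambda)-V(\lambda)\le V(\mu)-V(0)+4\delta R_\mu .$$
The upper limit of the supremum in the theorem is therefore at most $V(\mu)-V(0)$. Let $\mu\downarrow0$. ∎

**Proof. (Theorem 2)**

By Lemma 1(a) and (5), Lemma 2 holds at every $\lambda>0$ with $\omega=M\epsilon/2$.

(a) For $\lambda\ge\mu$, use (4) and $R_\lambda\le R_\mu$. For $\lambda<\mu$,
$$\Gamma(\hat\beta(\mu);\lambda)-V(\lambda)\le U(\mu)-V(0)\le(\mu+4\delta)R .$$

(b) Put $W(\lambda)=L(0)-V(\lambda)$, so that $0\le W\le\Delta$. By convexity of $L$, we have $W(\lambda)=0$ for $\lambda\ge\Lambda:=\sup_j|\partial_jL(0)|$, and $\Lambda$ is finite. By concavity of $V$,
$$W(\mu+x)\ge W(\mu)-Rx\qquad(x\ge0).\tag{10}$$
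Let $h\ge2\delta$ and $\lambda\ge\mu$. By (3),
$$V(\lambda-\delta+h)\le\Gamma(\hat\beta(\lambda);\lambda-\delta)+h\,a(\lambda)\le V(\lambda+\delta)+h\,a(\lambda).$$
That is, $h\,a(\lambda)\ge W(\lambda+\delta)-W(\lambda+h-\delta)$. Integrating over $\lambda\ge\mu$ and using (10),
$$h\int_\mu^\infty a(\lambda)\,d\lambda\ \ge\int_\delta^{h-\delta}W(\mu+x)\,dx\ \ge(h-2\delta)\Big(W(\mu)-\frac{Rh}2\Big).$$
Consequently
$$W(\mu)-\int_\mu^\infty a(\lambda)\,d\lambda\le\frac{2\delta\Delta}{h}+\frac{R(h-2\delta)}2 .$$
With $h=2\delta+2\sqrt{\delta\Delta/R}$, the right side is at most $2\sqrt{\delta R\Delta}$. Lemma 1(c) applies because $\mu\epsilon\ge4\xi$. Substituting this bound and $a(\mu)\le3R$ into (1) proves (b).

(c) Here $\delta=M\epsilon$, $6\delta R=\eta$ and $\xi=\eta^2/(144MR^2)$. Substitute these in (a) and (b), and note that $576/\sqrt6<236$. ∎

**Proof. (Theorem 3)**

Mark quantities for the smoothed problem with a tilde. The smoothed loss is $M$-smooth, and (6) gives $L-\eta/8\le\tilde L\le L$. We have $\delta=M\epsilon=\eta/(16R)$ and $\mu=\eta/(8R)$. Hence
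$$\tilde R_\mu\le R+\frac{\eta}{8\mu}=2R,$$
and we may take $\tilde\Delta=\Delta+\eta/8$.

By Theorem 2(a), the error for the smoothed problem is at most $12\delta R=3\eta/4$. The error for the original problem exceeds this by at most $\eta/8$. Since $\xi=\delta\epsilon/4$, Theorem 2(b) gives
$$N(\mu)\le\frac R\epsilon\Big(6+16\sqrt{4+32\Delta/\eta}\Big)\le\frac R\epsilon\Big(38+91\sqrt{\Delta/\eta}\Big).$$
Finally, $R/\epsilon=64G^2R^2/\eta^2$. ∎

Theorems 4 and 5 rest on one family of examples. Let
$$\gamma(\theta)=(\theta,\,1-\theta^2),\qquad y=\gamma(1/2),\qquad v_i=1_i-\tfrac1k(1,\dots,1)\in\mathbb R^k\quad(1\le i\le k).$$
For $\theta\in[0,1]$ we have $3/4\le\|\gamma(\theta)\|^2\le1$. Also $\|v_i\|\le1$ and $\sum_iv_i=0$.

Take $\sigma\ge1$ and a set $\Theta\subset[0,1]$ containing $1/2$, and define
$$X^{\theta,i}=(\gamma(\theta),\,\sigma v_i)\quad(\theta\in\Theta,\ 1\le i\le k),\qquad \Phi(z,z')=\psi(y-z)+\varphi(\|z'\|).$$
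Here $z\in\mathbb R^2$ and $z'\in\mathbb R^k$. The function $\psi$ is convex and equals $\frac12\|\cdot\|^2$ on the unit ball, so $\psi\ge0$. The function $\varphi$ is convex and nondecreasing on $[0,\infty)$, with $\varphi(0)=0$.

Then $L\ge0$ and $L(0)=13/32$. Placing weight $1/k$ on each learner $(1/2,i)$ gives $L=0$ with $L_1$ norm one.

**Lemma 3.** *For each $u\in\Theta\cap[2/5,\,9/20]$ there is $\lambda_u\ge1/5$ with the following property. Let $0<\eta\le1/625$, let $\beta$ have error at most $\eta$ at $\lambda_u$, and put*
$$A=\{(\theta,i):\ \beta_{\theta,i}>0,\ |\theta-u|<25\sqrt\eta\}.$$

*(a) We have $\sum_A\beta_{\theta,i}\ge4/125$.*

*(b) If $|A|\le k/2$, then $\varphi\big(\sigma/(125\sqrt{|A|})\big)\le\eta$.*

**Proof. (Lemma 3)**

Define
$$m=\frac{3u-1}{2u(1-2u^2)},\qquad \rho=\frac{(1-2u)(2+u)}{4u(1-2u^2)},\qquad r=\rho\,(2u,1),\qquad \lambda_u=\rho(1+u^2).$$
Since $0<u(1-2u^2)\le3/10$, we have $m\ge1/3$ and $\lambda_u\ge\rho\ge1/5$. Direct calculation gives
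$$y=m\gamma(u)+r,\qquad r\cdot\gamma(\theta)=\lambda_u-\rho(\theta-u)^2\ge0\quad(0\le\theta\le1).\tag{11}$$
It follows that
$$\|y\|^2=\|r\|^2+2m\lambda_u+m^2\|\gamma(u)\|^2.\tag{12}$$
In particular $\|r\|\le\|y\|<1$, so $\nabla\psi(r)=r$ and $\nabla\psi(y)=y$.

Placing weight $m/k$ on each learner $(u,i)$ gives Lasso loss $Q=\frac12\|r\|^2+m\lambda_u$. Hence $\Gamma(\beta;\lambda_u)\le Q+\eta$. Write $X\beta=(z,z')$. The tangent inequality for $\psi$ at $r$ gives $\psi(y-z)\ge Q-r\cdot z$. Therefore
$$\varphi(\|z'\|)+\sum_{\theta,i}\big(\lambda_u|\beta_{\theta,i}|-\beta_{\theta,i}\,r\cdot\gamma(\theta)\big)\le\eta.\tag{13}$$
By (11), a positive coefficient contributes $\rho(\theta-u)^2\beta_{\theta,i}$ to the sum, and a negative coefficient contributes at least $|\beta_{\theta,i}|/5$. So all terms are nonnegative, and each term outside $A$ is at least $125\eta|\beta_{\theta,i}|$. We conclude that
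$$\sum_{A^c}|\beta_{\theta,i}|\le\frac1{125},\qquad\varphi(\|z'\|)\le\eta.\tag{14}$$

(a) The tangent inequality at $y$ gives $L(\beta)\ge\frac12\|y\|^2-\|\beta\|_1$. Combining this with $L(\beta)\le Q+\eta$ and (12),
$$\|\beta\|_1\ge\tfrac12m^2\|\gamma(u)\|^2-\eta\ge\frac1{24}-\frac1{625}\ge\frac1{25}.$$
Subtracting the first bound in (14) proves (a).

(b) Let $I$ be the set of indices $i$ occurring in $A$, and let $1_I\in\mathbb R^k$ be its indicator. Since $|I|\le|A|\le k/2$, we have $1_I\cdot v_i\ge1/2$ for $i\in I$. Also $|1_I\cdot v_i|\le1$ for every $i$. By (a) and (14),
$$\sqrt{|A|}\,\|z'\|\ge1_I\cdot z'\ge\sigma\Big(\frac12\cdot\frac4{125}-\frac1{125}\Big)=\frac\sigma{125}.$$
The second bound in (14) and the monotonicity of $\varphi$ finish the proof. ∎

**Proof. (Theorem 4)**

Put $\eta_0=\eta/\Delta$. Let $\Theta$ consist of $1/2$ and the points
$$u_l=\tfrac25+50\,l\sqrt{\eta_0},\qquad l=0,1,\dots,\big\lfloor1/(1000\sqrt{\eta_0})\big\rfloor.\tag{15}$$
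These points lie in $[2/5,9/20]$. Apply Lemma 3 to an $\eta_0$-path at each $\lambda_{u_l}$. The resulting sets $A_l$ are pairwise disjoint, and there are at least $1/(1000\sqrt{\eta_0})$ of them.

The problem we exhibit has loss $\beta\mapsto\Delta\cdot L(\beta/R)$. Its total decrease is at most $\Delta$, and it has a minimizer of $L_1$ norm $R$. Its Lasso loss is $\Delta\cdot\Gamma(\beta/R;\lambda R/\Delta)$. Thus any $\eta$-path for it yields an $\eta_0$-path for $L$ that uses the same learners.

(a) Take $\psi=\frac12\|\cdot\|^2$, $\varphi(x)=x^2/2$ and $\sigma^2=MR^2/(2\Delta)\ge1$. The rescaled problem is least squares, with squared column norms at most $\Delta(1+\sigma^2)/R^2\le M$. Put
$$B=\frac{\sigma^2}{2\cdot125^2\,\eta_0}=\frac{MR^2}{62500\,\eta},$$
and choose $k\ge2B$. Either $|A_l|>k/2\ge B$, or Lemma 3(b) gives $|A_l|\ge B$. So the path uses at least $B/(1000\sqrt{\eta_0})$ learners, which proves (a).

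(b) Take $\psi(w)=\|w\|-1/2$ outside the unit ball, $\varphi(x)=x$, and $\sigma=GR/(2\Delta)\ge1$. Then $\Phi$ is $\sqrt2$-Lipschitz and the columns have norm at most $\sqrt2\sigma$. Divide the columns by $\sqrt2\sigma$. The rescaled loss is then the function $w\mapsto\Delta\cdot\Phi(\sqrt2\sigma w/R)$ of the new fitted values, and its Lipschitz constant is at most $2\sigma\Delta/R=G$. Repeat the argument in (a) with
$$B=\frac{\sigma^2}{125^2\,\eta_0^2}=\frac{G^2R^2}{62500\,\eta^2}.$$
This proves (b). ∎

**Proof. (Theorem 5)**

This is the example above with $k=1$, $\Theta=[0,1]$ and $\psi=\frac12\|\cdot\|^2$, after deleting a coordinate that is identically zero. We may take $M=R=\Delta=1$. Write $N=N(1/5)$.

Suppose $\eta>0$ and $E\le\eta\le1/625$, and use the grid (15) with $\eta_0=\eta$. Each $\hat\beta(\lambda_{u_l})$ is among $\beta^0,\dots,\beta^N$. By Lemma 3(a), at least $4/(125\epsilon)$ of the first $N$ steps act on learners with $|\theta-u_l|<25\sqrt\eta$. These intervals are disjoint, so
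$$\epsilon N\ge\frac1{31250\sqrt\eta}.\tag{16}$$

(a) If $\xi/\epsilon\to0$, then $E\to0$ by Theorem 1. Conversely, if $E\to0$, then $\epsilon N\to\infty$ by (16). Lemma 1(a) keeps $\epsilon N$ bounded along any sequence on which $\xi/\epsilon$ stays away from zero. Hence $\xi/\epsilon\to0$.

(b) Put $q=\xi/\epsilon\le10^{-4}$. Then $\delta\le4q$, and Theorem 2 with $\mu=1/5$ gives
$$E\le16q\le1/625,\qquad \epsilon N\le3+8/\sqrt q\le9/\sqrt q .$$
Taking $\eta=16q$ in (16) gives $\epsilon N\ge1/(125000\sqrt q)$. Since $N$ is finite, (16) also forces $E>0$. Taking $\eta=E$ then gives $\sqrt E\ge\sqrt q/(9\cdot31250)$. ∎

The last proof uses the error bound of Hoffman (1952). It states that for every matrix $P$ there is a constant $H$ such that
$$\operatorname{dist}\big(x,\{w:Pw\le c\}\big)\le H\,\|(Px-c)_+\|_\infty$$
for all $x$ and all $c$ for which the set is nonempty. Its use as a substitute for strong convexity in the coefficients follows Luo and Tseng (1992). Here the constants must also be uniform as $\lambda\downarrow0$.

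**Proof. (Theorem 6)**

Below, $C$ denotes constants that depend only on $X$ and $\Phi$. The case $X=0$ is trivial. Restricting $\Phi$ to the column space, we may assume that the $X^j$ span $\mathbb R^n$. Then $\|g\|\le C\|X^Tg\|_\infty$ for all $g$, and $\|z\|_X=\min\{\|b\|_1:Xb=z\}$ is a norm.

The function $\Phi$ has a unique minimizer, so the convex set $\{z:\Phi(z)\le\Phi(0)\}$ is compact. It contains the fitted values of both paths, and $\Phi$ is $c$-strongly convex on it for some $c>0$. Compactness also gives (5) for some $M>0$ and all $\epsilon\le1$. Hence Lemma 2 applies with the stated $\delta$.

For $\lambda\ge0$, let $z_\lambda$ be the unique minimizer of $\Phi(z)+\lambda\|z\|_X$. Put $a^*(\lambda)=\|z_\lambda\|_X$ and $g_\lambda=-\nabla\Phi(z_\lambda)$. Since $a^*(\lambda)$ is a supergradient of $V$ at $\lambda$,
$$V(\lambda_2)-V(\lambda_1)=\int_{\lambda_1}^{\lambda_2}a^*(x)\,dx.\tag{17}$$
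For $\lambda>0$,
$$S(\lambda)=\{b:\ Xb=z_\lambda,\ \|b\|_1\le a^*(\lambda)\},\tag{18}$$
and $X^Tg_\lambda\in\lambda\,\partial\|b\|_1$ for each $b\in S(\lambda)$.

Write $\beta=\hat\beta(\lambda)$, $z=X\beta$ and $g=-\nabla\Phi(z)$. Consider the polyhedral cone of pairs $(\lambda',g')$ satisfying
$$|X^j\cdot g'|\le\lambda'\ \text{ for all }j,\qquad \operatorname{sign}(\beta_j)\,X^j\cdot g'\ge\lambda'\ \text{ if }\beta_j\ne0 .$$
It contains the origin and depends only on the sign pattern of $\beta$. By (2), the pair $(\lambda,g)$ violates each inequality by at most $\delta$. There are finitely many sign patterns. So Hoffman's bound gives a constant $H\ge1$, depending only on $X$, and a point $(\lambda',g')$ of the cone within distance $H\delta$ of $(\lambda,g)$. Put $\nu=2H\delta\ge\mu$.

*The range $\lambda\ge\nu$.* Here $\lambda'>0$. Set $g''=(\lambda/\lambda')g'$. Since $\|g'\|\le C\lambda'$, we have $\|g''-g\|\le C\delta$. By construction, $X^Tg''\in\lambda\,\partial\|\beta\|_1$. Monotonicity of the subdifferential and strong convexity give
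$$(g''-g_\lambda)\cdot(z-z_\lambda)\ge0,\qquad (g_\lambda-g)\cdot(z-z_\lambda)\ge c\|z-z_\lambda\|^2 .$$
Adding these shows that $\|z-z_\lambda\|\le C\delta$. The vector $X^T(g''-g)$ is a subgradient of $\Gamma(\cdot;\lambda)$ at $\beta$, so
$$U(\lambda)-V(\lambda)\le(g''-g)\cdot(z-z_\lambda)\le C\delta^2 .$$
Moreover, any $b$ with $Xb=z$ satisfies $\lambda\|b\|_1\ge g''\cdot z=\lambda\|\beta\|_1$. Hence $a(\lambda)=\|z\|_X$. We have shown
$$\|X\hat\beta(\lambda)-z_\lambda\|\le C\delta,\qquad|a(\lambda)-a^*(\lambda)|\le C\delta,\qquad U(\lambda)-V(\lambda)\le C\delta^2.\tag{19}$$

*The range $\mu\le\lambda\le\nu$.* By (2), $\|g\|\le C(\lambda+\delta)\le C\delta$. Similarly, $\|g_x\|\le C\delta$ for all $0\le x\le\nu$. By strong convexity, $z$ and all these $z_x$ lie within $C\delta$ of $z_0$. This gives the first bound in (19), together with
$$|a^*(x)-a^*(0)|\le C\delta\quad(0\le x\le\nu),\qquad a(\lambda)\ge\|z\|_X\ge a^*(\lambda)-C\delta .$$
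Lemma 1(b) and (17) now give the third bound:
$$U(\lambda)-V(\lambda)\le U(\nu)-V(\nu)+\int_\lambda^\nu\big(a^*(x)-a(x)\big)\,dx\le C\delta^2 .$$
It follows that
$$V(0)+\lambda a(\lambda)\le U(\lambda)\le V(0)+\lambda a^*(0)+C\delta^2 .$$
Dividing by $\lambda\ge2\delta$ gives $a(\lambda)\le a^*(0)+C\delta$. Thus (19) holds for every $\lambda\ge\mu$.

*The range $\lambda<\mu$.* The stopped path equals $\hat\beta(\mu)$. By the preceding case, its fitted values are within $C\delta$ of $z_\lambda$ and its norm is within $C\delta$ of $a^*(\lambda)$. By (17), its error is
$$U(\mu)-V(\mu)+\int_\lambda^\mu\big(a^*(x)-a(\mu)\big)\,dx\le C\delta^2 .$$

*Coefficients and steps.* The set (18) is nonempty and is described by finitely many linear inequalities whose matrix does not depend on $\lambda$. The stopped path violates each of them by at most $C\delta$. By Hoffman's bound, its distance from $S(\lambda)$ is at most $C\delta$.

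Finally, let $\xi>0$ and $\Lambda=\max_j|\partial_jL(0)|$. For $\lambda\ge\Lambda$ we have $a^*(\lambda)=0$ and $V(\lambda)=L(0)$. So (17) and (19) give
$$L(0)-V(\mu)-\int_\mu^\infty a(x)\,dx=\int_\mu^\infty\big(a^*(x)-a(x)\big)\,dx\le C\Lambda\delta .$$
Also $a(\mu)\le3R_\mu\le3a^*(0)$ by (4). Lemma 1(c) now gives the bound on $N(\mu)$. ∎
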